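\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of the Learning Laws for\\Quantum Entanglement Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How much statistical theory does it take to find the cost of learning
an entanglement allocation? \citet{roll2026} determined the minimax
excess error on paths and on linked biclique regions. We prove both
laws in full, with explicit constants, from the Jensen and
Cauchy--Schwarz inequalities. A random threshold turns every quantum
encoding into a random set of supported queries. The two lower bounds
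then become one argument, which needs only the total number of queries
that an encoding must give up. The path upper bound follows from the
exponential moment of a binomial variable, and the regional upper bound
from its variance. The proof uses no polyhedral theorem, VC theory,
tail bound, or lemma of Fano or Assouad.
\end{abstract}

\section{Introduction}
A memory that can entangle only $k$ qubits at a time may have to leave
some parity queries unanswered. A learner sees $m$ past requests and
decides which queries to give up. The main theorem of
\citet[Theorem~2]{roll2026} gives the minimax cost of this decision
for two query geometries. Its proof treats the geometries separately,
with different tools for each of the four bounds.

A small example shows where work can be saved. Take the four queries
of a four-cycle, with $k=2$. An encoding can support any two of them,
but no three. To make learning hard, split the queries into two pairs
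and secretly lower the request probability of one query in each pair.
A learner may give up both queries of one pair and neither of the
other. An argument that tests each pair separately must first repair
such a learner. We use only the fact that it gives up two queries in
total, and bound their overlap with the two hidden ones. The same
calculation handles any number of groups of any common size. Pairs give
the regional lower bound, and groups of $k+1$ give the path lower bound,
including its logarithm (Proposition~\ref{prop:hidden}).

The regional upper bound also simplifies. A maximal allocation may
contain arbitrarily many queries, but it is a union of a few sets from
a fixed list, and that list covers each query at most twice. One
variance calculation therefore replaces the uniform convergence theorem
for VC classes.

We reprove the physical reduction (Theorem~\ref{thm:region}) as well
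as the learning laws (Theorem~\ref{thm:learning}). No proof below relies
on a cited result.

\section{The memory and its prediction error}
We use the model of \citet{roll2026} with sharp reports. The target $C$
is a fair bit. The encoder sees a copy $G$ that has been flipped
independently with probability $h<1/2$, and stores the $d$-qubit state
$\tau_G$. Put $D=1-2h$. A nonempty family $\mathcal F$ of qubit
partitions specifies the allowed states: $\mathcal S_{\mathcal F}$
consists of all mixtures of states that are each a product across some
$\Pi\in\mathcal F$. An \emph{encoding} is any pair
$\tau_0,\tau_1\in\mathcal S_{\mathcal F}$. It \emph{preserves the bit}
if the two states have orthogonal supports. At \emph{depth $k\geq1$},
the family $\mathcal F$ consists of all partitions whose blocks have at
most $k$ qubits.

The queries $P_1,\ldots,P_q$ are commuting Hermitian Pauli operators.
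They are independent, which means that every nonempty product of
distinct queries is traceless. A request $t$ is drawn independently from
a workload $\pi$, and $P_t$ is measured. The decoder guesses $C$ from $t$
and the outcome $\pm1$. Define the contrast
$c_t=|\Tr[P_t(\tau_0-\tau_1)]|/2$. The outcome means under $C=0$ and
$C=1$ differ by $2Dc_t$, so the outcome laws have total variation
distance $Dc_t$. The best decoder thus errs with probability
\begin{equation}
 R_\pi(\tau)=\frac12-\frac D2\sum_t\pi_tc_t.
 \label{eq:risk}
\end{equation}
We write $\pi(S)=\sum_{t\in S}\pi_t$ and use natural logarithms.

\section{Can a random query set replace an encoding?}
The conflict graph $H_\Pi$ joins two queries if their restrictions to
some block of $\Pi$ anticommute. Call a query set \emph{feasible} if,
for some $\Pi\in\mathcal F$, it contains no edge of $H_\Pi$.

\begin{theorem}[Contrasts are inclusion probabilities; \citealp{roll2026}]
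\label{thm:region}
Suppose that $H_\Pi$ is bipartite for every $\Pi\in\mathcal F$.
A vector $c$ is the contrast vector of an encoding if and only if some
random feasible set $S$ has $\Pr(t\in S)=c_t$ for all $t$.
For each nonempty feasible $S$, the pair
\begin{equation}
 \tau_g^S=2^{-d}\prod_{t\in S}\bigl(\mathbb I+(-1)^gP_t\bigr),
 \qquad g\in\{0,1\},
 \label{eq:code}
\end{equation}
is a bit-preserving encoding with contrast $\mathbf1_S$.
\end{theorem}

The hypothesis holds for every CSS family, where each conflict joins
an $X$-type query to a $Z$-type query. In a product state, the absolute
expectations of two conflicting queries sum to at most one. They
therefore fit at opposite ends of the unit interval, and a uniform
point selects at most one of them (Appendix~\ref{app:region}).

\subsection{Which sets are feasible on a graph?}
Fix a bipartite graph $\Gamma$ on the $d$ qubits and a depth $k$.
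The query at vertex $u$ is $K_u=X_u\prod_{v\sim u}Z_v$.
The single-qubit factors of $K_u$ and $K_v$ anticommute exactly at
sites $u$ and $v$ if $u\sim v$, and nowhere otherwise. Hence the queries
commute, and $H_\Pi$ consists of the edges of $\Gamma$ cut by $\Pi$.
They are independent because only $K_u$ has an $X$ at site $u$.
Theorem~\ref{thm:region} applies. A set contains no cut edge exactly
when each of its components lies within a block, so
\begin{equation}
 S\text{ is feasible}\iff
 \text{every component of }\Gamma[S]\text{ has at most }k\text{ vertices}.
 \label{eq:feasible}
\end{equation}

\section{Learning which queries to give up}
A learner maps $m\geq1$ i.i.d.\ requests from an unknown workload to a
depth-$k$ encoding $\widehat\tau$. It may randomize and may output
arbitrary allowed mixed states. The minimax excess error is
\[
 \mathfrak M_m(\Gamma,k)=\inf_{\widehat\tau}\sup_\pi
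 \E\bigl[R_\pi(\widehat\tau)-\min_\tau R_\pi(\tau)\bigr].
\]
The contrast region in Theorem~\ref{thm:region} is a convex polytope.
Conditional on each sample, the learner's mean contrast is therefore
the vector of inclusion probabilities of a random feasible set
$\widehat S$. Conversely, any feasible set can be implemented by
Eq.~\eqref{eq:code}. Equation~\eqref{eq:risk} gives
\begin{equation}
 \mathfrak M_m(\Gamma,k)=\frac D2\,\inf_{\widehat S}\sup_\pi
 \E\Bigl[\max_{S\text{ feasible}}\pi(S)-\pi(\widehat S)\Bigr].
 \label{eq:regret}
\end{equation}
We call the bracketed quantity the \emph{regret}.
\emph{Empirical maximization} chooses an inclusion-maximal feasible set
of largest empirical mass $\widehat\pi(S)$, with ties broken arbitrarily.

A bipartite graph has \emph{$r$ biclique regions} if its vertices are
partitioned into $r$ sets, each inducing a complete bipartite graph.
Some vertices are designated as \emph{connection vertices}, and these
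must include both ends of every edge between regions. Each region has
two \emph{cores}, formed by the nonconnection vertices of its two colors.

\begin{theorem}[The two learning laws; \citealp{roll2026}]
\label{thm:learning}
On the path $\mathsf P_d$, let $2\leq k\leq d-1$ and
$x=\sqrt{d\log(k+1)/m}$. Then
\begin{equation}
 \frac D{48k}\min\{1,x\}\leq\mathfrak M_m(\mathsf P_d,k)
 \leq\frac{4D}k\min\{1,x\}.
 \label{eq:path}
\end{equation}
If $\Gamma$ has $r$ biclique regions, $\nu$ connection vertices in total,
and at least $k$ vertices in every core, then
\begin{equation}
 \frac D{24}\min\Bigl\{1,\sqrt{\frac{rk}m}\Bigr\}
 \leq\mathfrak M_m(\Gamma,k)
 \leq D\min\Bigl\{1,\sqrt{\frac{rk+\nu}m}\Bigr\}.
 \label{eq:regions}
\end{equation}
A random periodic allocation achieves the path upper bound when $x>1$.
Empirical maximization achieves it when $x\leq1$, and achieves the
regional upper bound for all $m$. These learners output only
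bit-preserving encodings. For any bipartite graph with $d\leq k$,
$\mathfrak M_m(\Gamma,k)=0$.
\end{theorem}

With at most $p$ connection vertices per region,
$rk+\nu\leq(1+p)rk$. Equation~\eqref{eq:regions} is then the law
$\Theta_p(D\min\{1,\sqrt{rk/m}\})$, uniformly in $r$, $k$ and the
region sizes. The case $r=1$, $\nu=0$ covers $K_{a,b}$ with
$k\leq\min(a,b)$. When $d\leq k$, the full query set is feasible,
which proves the last assertion.

Both lower bounds come from the next statement. A \emph{transversal}
of disjoint groups is a set consisting of one vertex from each group.

\begin{proposition}[A hidden transversal]
\label{prop:hidden}
Let $W$ be the union of $\ell\geq1$ disjoint vertex groups
$W_1,\ldots,W_\ell$, each of size $n+1\geq2$. Suppose that
\begin{enumerate}
\item[(i)] every feasible set omits at least $\ell$ vertices of $W$;
\item[(ii)] $W\setminus U$ is feasible for every transversal $U$.
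\end{enumerate}
Then
\[
 \mathfrak M_m(\Gamma,k)\geq
 \frac D{24n}\min\Bigl\{1,\sqrt{\frac{\ell n\log(n+2)}m}\Bigr\}.
\]
\end{proposition}

Condition (i) places no restriction on how the omissions are spread
among the groups. However they are spread, their overlap with an
independent uniform transversal has a small exponential moment.
A change of measure shows that a short request log cannot raise the
overlap much (Appendix~\ref{app:lower}).

For the upper bounds, a maximal path allocation omits at most two of
any $k+1$ consecutive vertices, which limits the number of candidates.
A maximal regional allocation is a disjoint union of at most $rk+\nu$
cores and single vertices. Appendix~\ref{app:upper} turns each
observation into the required rate with one moment calculation.

\section{Related work and implications}
Both theorems are due to \citet{roll2026}, whose proof is the only
earlier one we know. We keep that paper's projector codes, its hard
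workloads up to parametrization, and its periodic allocation. We also
reuse its observations that maximal path allocations are few and that
a maximal set using one color of a region contains that color's core.
Our contribution is the common lower bound and the shorter analysis
summarized in Table~\ref{tab:compare}.

\begin{table}[htbp]\centering\small
\caption{Ingredients of the two proofs. The appendices named in the
middle column are those of \citet{roll2026}.}
\label{tab:compare}
\begin{tabular}{p{.19\linewidth}p{.45\linewidth}p{.26\linewidth}}\toprule
Step & Original proof & This proof\\\midrule
Contrast region & Stable-set integrality and downward closure
 (Appendix B) & One random threshold\\
Path, lower & Projection onto a product polytope, completion of the
 learner, Fano's inequality in each segment (Appendix F)
 & Proposition~\ref{prop:hidden} with $n=k$\\
Regions, lower & A second projection, rebalancing of the learner,
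 Pinsker's inequality and Assouad's method (Appendix C.6)
 & Proposition~\ref{prop:hidden} with $n=1$\\
Path, upper & Bernstein's inequality, a union bound and tail
 integration (Appendix F) & Binomial exponential moment\\
Regions, upper & VC dimension, symmetrization and the sharp entropy
 bound for VC classes (Appendices C.3, C.6) & Binomial variance\\\bottomrule
\end{tabular}
\end{table}

The elementary tools have their own history. The inequality for two
conflicting stabilizers, with its Cauchy--Schwarz proof, appears in
\citet[Theorem~1]{toth2005}. Threshold rounding on a bipartite graph is
a standard instance of dependent rounding \citep{bertsimas1999}.
\citet{chen2016} and \citet{esposito2023} bound Bayes risk by comparison
with data independent of the parameter, and \citet{duchi2013} treat
approximate recovery directly. Exponential moments of overlaps are
familiar from combinatorial testing \citep[Section~3]{addario2010}.
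Our path upper bound is the finite-class case of the Laplace-transform
argument of \citet{catoni2006}. Our regional bound applies the usual
Euclidean estimate for linear classes \citep{bartlett2002} after adding
one coordinate per core. \citet{paschos2019} use the same Euclidean
geometry to obtain caching regret independent of the catalogue size.

The shorter proof also gives better constants. The path constants
$1/128$ and $16$ of \citet[Appendix~F]{roll2026} become $1/48$ and $4$,
and the regional upper constant becomes explicit.
Proposition~\ref{prop:hidden} applies with $n=k$ to any bipartite graph
containing $\ell$ disjoint, mutually nonadjacent connected sets of size
$k+1$. It adds a factor $\log(k+2)$ under the square root in the
corresponding bound of \citet[Appendix~C.5]{roll2026}. We do not revisit
that paper's separate results on calibration, online learning or hardware.

\section*{AI use statement}
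An AI system developed the arguments and wrote this manuscript.
The proofs use no computer calculation and have not been formally verified.

\newpage
\appendix
\noindent\textit{Appendix guide.}
Appendix~\ref{app:region} proves Theorem~\ref{thm:region}.
Appendices~\ref{app:lower} and~\ref{app:upper} prove the lower and upper
bounds of Theorem~\ref{thm:learning}, working entirely with the feasible
sets of Eq.~\eqref{eq:feasible} and the regret of Eq.~\eqref{eq:regret}.

\section{Proof of the reduction to random sets}
\label{app:region}
\subsection{Rounding an encoding}
Let $\rho$ be a product across $\Pi$, and let $uv$ be an edge of $H_\Pi$.
Split the qubits into a block on which the two queries anticommute and
the rest. Write $\rho=\rho_1\otimes\rho_2$, $P_u=A_1\otimes A_2$ and
$P_v=B_1\otimes B_2$, with Hermitian Pauli factors. Since $P_u$ and $P_v$
commute, $A_i$ and $B_i$ anticommute for both values of $i$. Let $a_i,b_i$
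be their expectations in $\rho_i$. The observable $a_iA_i+b_iB_i$ has mean
$a_i^2+b_i^2$ and square $(a_i^2+b_i^2)\mathbb I$. Its variance is
nonnegative, so $a_i^2+b_i^2\leq1$. By Cauchy--Schwarz,
\begin{equation}
 |\Tr P_u\rho|+|\Tr P_v\rho|=|a_1a_2|+|b_1b_2|\leq1.
 \label{eq:edge}
\end{equation}

Given an encoding with contrast $c$, choose one of its two states
uniformly. Draw a product state $\rho$, with its partition $\Pi$, from
that state's mixture. The triangle inequality gives
$\E|\Tr P_t\rho|\geq c_t$. Choose constants $\alpha_t\in[0,1]$ so that
$y_t=\alpha_t|\Tr P_t\rho|$ has mean exactly $c_t$.

Two-color $H_\Pi$. Assign query $t$ the interval $[0,y_t)$ if it has the
first color, and $(1-y_t,1]$ if it has the second. Adjacent queries
receive disjoint intervals by Eq.~\eqref{eq:edge}. The queries whose
intervals contain an independent uniform point of $[0,1]$ therefore
form a feasible set $S$, and $\Pr(t\in S)=\E y_t=c_t$.

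\subsection{Encoding a random set}
Suppose that $S$ contains no edge of $H_\Pi$. On each block, the
restrictions of its queries commute and have a common eigenbasis.
In the product of these bases, $\tau_g^S$ is diagonal and nonnegative.
Expanding Eq.~\eqref{eq:code} and using independence gives
\[
 \Tr\tau_g^S=1,\qquad \Tr P_t\tau_g^S=(-1)^g\,\mathbf1_S(t).
\]
Hence $\tau_g^S\in\mathcal S_{\mathcal F}$, and for a random feasible
$S$ the pair $\tau_g=\E\tau_g^S$ has contrast $\Pr(t\in S)$.
If a fixed $S$ contains a query $t$, then $\tau_0^S$ and $\tau_1^S$
are supported in opposite eigenspaces of $P_t$. This proves
Theorem~\ref{thm:region}.\qed

\section{One lower bound for both geometries}
\label{app:lower}
\subsection{Overlap with a hidden transversal}
\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Draw a uniform transversal $U$, and draw the requests $T_1,\ldots,T_m$ from
\[
 \pi_U=(1-\theta)\operatorname{Unif}(W)
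       +\theta\operatorname{Unif}(W\setminus U),\qquad
 \theta=\frac13\min\Bigl\{1,\sqrt{\frac{\ell n\log(n+2)}m}\Bigr\}.
\]
Fix any learner and an ordering of $W$. Let $J$ be the first $\ell$
vertices of $W$ that the learner omits; these exist by (i).
Put $Y=|J\cap U|$. By (ii), the regret is at least
\begin{equation}
 \pi_U(J)-\pi_U(U)=\theta\,\frac{|J\setminus U|}{\ell n}
 =\frac\theta n\Bigl(1-\frac Y\ell\Bigr).
 \label{eq:overlap}
\end{equation}

Let $\E_0$ refer to the same experiment with the requests drawn
uniformly from $W$, independently of $U$. There $J$ is independent of
$U$, and the hidden vertex of $W_j$ falls in $J$ with conditional
probability $|J\cap W_j|/(n+1)$. Averaging over $U$ first, and using
$1+z\leq2^z$ for integers $z\geq0$, gives
\[
 \E_0(n+2)^Y=\E_0\prod_{j=1}^\ell\bigl(1+|J\cap W_j|\bigr)\leq2^\ell.
\]
The density of $\pi_U$ relative to $\operatorname{Unif}(W)$ is $1-\theta$
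on $U$ and $1+\theta/n$ elsewhere. Its second moment is $1+\theta^2/n$.
The likelihood ratio $L=\prod_{i=1}^m|W|\pi_U(T_i)$ of the two experiments
therefore has $\E_0L^2\leq e^{m\theta^2/n}$. By Jensen and Cauchy--Schwarz,
\[
 (n+2)^{\E Y}\leq\bigl(\E(n+2)^{Y/2}\bigr)^2
 =\bigl(\E_0[L\,(n+2)^{Y/2}]\bigr)^2\leq e^{m\theta^2/n}\,2^\ell.
\]
Take logarithms and divide by $\ell\log(n+2)$ to obtain
\[
 \frac{\E Y}\ell\leq\frac19+\frac{\log2}{\log3}<\frac34.
\]
By Eq.~\eqref{eq:overlap}, some workload $\pi_U$ has expected regret
at least $\theta/(4n)$. Equation~\eqref{eq:regret} completes the proof.
\end{proof}

\subsection{Choosing the groups}
\paragraph{Paths.}
Take $n=k$ and $\ell=\lfloor(d+1)/(k+2)\rfloor\geq1$ segments of $k+1$
vertices, with one unused vertex between successive segments.
A feasible set contains no whole segment, which gives (i).
Removing one vertex from each segment leaves components of size at most
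$k$ in $W$, which gives (ii). Since
$\ell\geq(d+1)/(2(k+2))\geq d/(4k)$, the proposition yields the lower
bound in Eq.~\eqref{eq:path}.

\paragraph{Regions.}
In each region, choose $k$ vertices from each core and split these $2k$
vertices into pairs. Thus $n=1$ and $\ell=rk$. Any $k+1$ of the vertices
chosen in one region include both colors, so they are connected.
A feasible set therefore omits at least $k$ chosen vertices per region,
which gives (i). Removing a transversal leaves $k$ vertices per region
and no edge between regions, which gives (ii). Since $\log3>1$, the
proposition yields the lower bound in Eq.~\eqref{eq:regions}.

\section{Upper bounds from binomial moments}
\label{app:upper}
Workloads are nonnegative, so some maximal feasible set $S^*$ is optimal.
Every learner below returns a nonempty feasible set, whose encoding
preserves the bit by Theorem~\ref{thm:region}.

\subsection{Paths: an exponential moment}
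Call $k+1$ consecutive vertices a \emph{window}. A set is feasible
exactly when its complement $J$ meets every window. The periodic learner
takes $J$ to be a uniformly random residue class modulo $k+1$.
Its expected omitted mass is $1/(k+1)$, so its expected regret is at
most $1/k$. This settles the case $x>1$. It also shows that the optimal
omitted mass $\varepsilon=1-\pi(S^*)$ is at most $1/k$.

Now let $x\leq1$, and let $\mathcal J$ consist of the complements of the
maximal feasible sets. No $J\in\mathcal J$ has three vertices in one
window. Otherwise every window through the middle vertex would contain
one of the other two, and the middle vertex could be removed from $J$.
The path is covered by $\lceil d/(k+1)\rceil\leq2d/k$ windows, each having
at most $(k+1)^2$ subsets of size at most two. Consequently
\[
 \log|\mathcal J|\leq\frac{4d}k\log(k+1)=\frac{4mx^2}k.
\]

For $\lambda>0$, put
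$\Phi_J=\lambda m\bigl(\pi(J)/(1+\lambda)-\widehat\pi(J)\bigr)$.
The count $m\widehat\pi(J)$ is binomial and
$1-e^{-\lambda}\geq\lambda/(1+\lambda)$, so
\[
 \E e^{-\lambda m\widehat\pi(J)}
 =\bigl(1-(1-e^{-\lambda})\pi(J)\bigr)^m
 \leq e^{-\lambda m\pi(J)/(1+\lambda)}.
\]
Thus $\E e^{\Phi_J}\leq1$. For the set $\widehat J$ omitted by empirical
maximization, Jensen's inequality gives
$\E\Phi_{\widehat J}\leq\log\sum_{J\in\mathcal J}\E e^{\Phi_J}
\leq\log|\mathcal J|$. Empirical optimality gives
$\E\widehat\pi(\widehat J)\leq\E[1-\widehat\pi(S^*)]=\varepsilon$.
Combining the two and taking $\lambda=2x$,
\[
 \E\pi(\widehat J)-\varepsilon
 \leq\lambda\varepsilon+(1+\lambda)\frac{\log|\mathcal J|}{\lambda m}
 \leq\frac{2x}k+(1+2x)\frac{2x}k\leq\frac{8x}k.
\]
Multiplication by $D/2$ proves the upper bound in Eq.~\eqref{eq:path}.

\subsection{Regions: a second moment}
Call a vertex set a \emph{piece} if it is a core or a singleton, and put
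$\Delta=\widehat\pi-\pi$. Each vertex lies in at most two pieces.
The binomial variance formula therefore gives
\begin{equation}
 \E\sum_{F\text{ a piece}}\Delta(F)^2
 \leq\sum_{F\text{ a piece}}\frac{\pi(F)}m\leq\frac2m.
 \label{eq:variance}
\end{equation}

Every maximal feasible $S$ is a disjoint union of at most $s=rk+\nu$
pieces. To see this, consider one region. If $S$ meets both colors,
its vertices there are connected and form at most $k$ singletons.
If $S$ misses one color, the vertices in the core of the other color
have no neighbors in $S$. Maximality puts that whole core in $S$.
The part of $S$ in the region is then one core together with some
connection vertices. Summing over regions proves the claim.

Empirical maximization has $\widehat\pi(\widehat S)\geq\widehat\pi(S^*)$,
so its regret is at most $\Delta(\widehat S)-\Delta(S^*)$.
After common pieces cancel, this is a sum of terms $\pm\Delta(F)$ over
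at most $2s$ distinct pieces. Cauchy--Schwarz and
Eq.~\eqref{eq:variance} give
\[
 \E\bigl[\pi(S^*)-\pi(\widehat S)\bigr]
 \leq\sqrt{2s}\,\sqrt{2/m}=2\sqrt{s/m}.
\]
Regret is also at most one. Multiplication by $D/2$ proves the upper
bound in Eq.~\eqref{eq:regions} and completes the proof of
Theorem~\ref{thm:learning}.\qed

\end{document}
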